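# DISTRIBUTION-FREE LOCAL CONVERGENCE OF PROGRESSIVE DECOUPLING IN NONCONVEX STOCHASTIC PROGRAMMING WITH NONDEGENERATE RECOURSE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rockafellar's progressive decoupling algorithm brings scenario decomposition to nonconvex stochastic programming by eliciting convexity near a local solution. Its convergence theory is localized in the $L^2$ norm. We show that for nonatomic distributions such localization forces almost every scenario's feasible set to be convex, and we develop a replacement.

We treat multistage programs with nonconvex costs and constraints on an arbitrary probability space. The assumptions are uniform versions of smoothness, second-order sufficiency, and nondegeneracy of each stage's constraints in that stage's own decision. The unmodified algorithm, progressive hedging included, then generates policies that converge almost surely, provided the proximal parameter is large enough and the start is close enough in the supremum norm. The parameter threshold and the radius depend on the number of stages, but depend on the distribution only through the constants in the assumptions. Strict complementarity is not needed. When it holds uniformly, the convergence is linear in the supremum norm.

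The key is a pathwise estimate obtained by applying monotonicity between different scenarios. Without nondegenerate recourse, the radius can shrink like the square root of the smallest scenario probability.

**Keywords:** *progressive decoupling, progressive hedging, nonconvex multistage stochastic programming, stochastic variational inequalities, elicitable monotonicity, second-order sufficiency, two-norm discrepancy*

## 1 Introduction

The progressive hedging algorithm of Rockafellar and Wets [11] solves a stochastic program by repeatedly solving one deterministic problem for each scenario. Its convergence was originally guaranteed only under convexity. Building on Spingarn [13] and Pennanen [8], Rockafellar [9] extended it to the *progressive decoupling algorithm*, which needs only that convexity or monotonicity can be elicited near a solution.

Nearness in [9] is measured in a Hilbert norm, which in stochastic programming is the $L^2$ norm. That norm hardly notices an unlikely scenario. To keep a scenario of probability $p$ within distance $\delta$ of its solution, one needs an $L^2$ ball of radius $\delta\sqrt p$. The guarantee therefore weakens as a scenario tree is refined. For a continuous distribution it does not apply to nonconvex constraints at all, as Section 2 will show.

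This leaves a basic question. Does scenario decomposition have a basin of convergence that survives refinement of the model, or can small errors in the likely scenarios accumulate in an unlikely one and drive it away? We show that a uniform basin exists when each stage can compensate, in a nondegenerate way, for small changes in the earlier decisions. We also show that the basin can disappear without that property.

Let $(\Omega,\mathcal F,\Pr)$ be a complete probability space with $\sigma$-fields $\mathcal F_1\subset\cdots\subset\mathcal F_N=\mathcal F$, each containing the null sets. Write $E_t$ for conditional expectation given $\mathcal F_t$. Vectors in $\mathbb R^n$ are divided into stages, $x=(x_1,\dots,x_N)$, where a stage may have dimension zero. The symbols $x_{<t}$, $x_{\le t}$ and $x_{\ge t}$ denote the corresponding groups of blocks. The Euclidean norm and its operator norms are written $|\cdot|$.

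In $H=L^2(\Omega;\mathbb R^n)$, the nonanticipativity subspace and the projection onto it are
$$S=\{x\mid x_t\text{ is }\mathcal F_t\text{-measurable for all }t\},\qquad (Px)_t=E_tx_t,$$
and $P^\perp=I-P$. Our problem is to
$$\text{minimize } E\,\varphi(\omega,x(\omega))\text{ over }x\in S,\quad\text{where } \varphi(\omega,x)=\sum_{t=1}^N\big[f_t(\omega,x)+h_t(\omega,G_t(\omega,x))\big]. \tag{1.1}$$
The function $f_t$ and the mapping $G_t$ are $\mathcal F_t$-measurable in $\omega$, continuous in $x$, and depend on $x$ only through $x_{\le t}$. The function $h_t$ is an $\mathcal F_t$-normal integrand that is proper and convex. It may take the value $\infty$, so the feasible sets can be nonconvex. We usually suppress $\omega$, and relations between random variables are meant almost surely.

**Progressive Decoupling Algorithm.** *Fix $r>0$ and $\tau>0$. Given $x^\nu\in S$ and $y^\nu\in S^\perp$, obtain $\widehat x^\nu(\omega)$ in each scenario by minimizing, locally or globally,*
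$$\varphi^\nu(\omega,x)=\varphi(\omega,x)-\langle y^\nu(\omega),x\rangle+\frac r2|x-x^\nu(\omega)|^2. \tag{1.2}$$
*Then set*
$$x^{\nu+1}=P\widehat x^\nu,\qquad y^{\nu+1}=y^\nu-\tau(\widehat x^\nu-x^{\nu+1}). \tag{1.3}$$

The algorithm of [9] at elicitation level $e$ has $\tau=r-e$. Progressive hedging has $\tau=r$.

Fix a stationary policy $\bar x\in S$. By this we mean that, with $\bar w_t=G_t(\bar x)$, there are $\mathcal F_t$-measurable multipliers $\bar\lambda_t\in\partial h_t(\bar w_t)$ such that
$$\bar y:=\sum_t\nabla\ell_t(\bar x)\in S^\perp,\qquad\text{where }\ell_t=f_t+\langle\bar\lambda_t,G_t\rangle. \tag{1.4}$$
Put $J_t=\nabla G_t(\bar x)$ and $M_t=\nabla^2\ell_t(\bar x)$.

Our assumptions involve nonrandom constants $0<\delta\le1\le\kappa$ and $\sigma>0$. The first is *uniform smoothness*: $|\bar\lambda_t|\le\kappa$, and on the ball $|x-\bar x|\le\delta$ the first and second derivatives of $f_t$ and $G_t$ are bounded by $\kappa$, the second derivatives being $\kappa$-Lipschitz. The other two are as follows.

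**Definition 1: nondegenerate recourse.** *The recourse is nondegenerate if there are $\mathcal F_t$-measurable orthogonal projection matrices $Q_t$ such that*
$$\begin{aligned}&\lambda-\bar\lambda_t\in\operatorname{rge}Q_t&&\text{when }\lambda\in\partial h_t(w),\ |w-\bar w_t|\le\delta,\\&|\mu|\le\kappa\,|\nabla_{x_t}G_t(\bar x)^*\mu|&&\text{when }\mu\in\operatorname{rge}Q_t.\end{aligned} \tag{1.5}$$

**Definition 2: uniform second-order sufficiency.** *This holds if there are convex $\mathcal F_t$-normal integrands $\psi_t\ge0$ with $\psi_t(0)=0$ such that*
$$\langle\lambda-\bar\lambda_t,w-\bar w_t\rangle\ge\psi_t(Q_t(w-\bar w_t))\quad\text{when }\lambda\in\partial h_t(w),\ |w-\bar w_t|\le\delta,\ |\lambda-\bar\lambda_t|\le\delta, \tag{1.6}$$
*and*
$$E\sum_t\big[\langle\xi,M_t\xi\rangle+\psi_t(Q_tJ_t\xi)\big]\ge\sigma E|\xi|^2\quad\text{for all }\xi\in S. \tag{1.7}$$

Condition (1.7) tests only nonanticipative directions, so $\bar x(\omega)$ need not be a local minimizer of $\varphi(\omega,\cdot)-\langle\bar y(\omega),\cdot\rangle$. The choice $\psi_t=0$ always satisfies (1.6).

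**Example: nonlinear programming.** Let $h_t$ be the indicator that imposes constraints $G_{ti}=0$ and $G_{ti}\le0$. Let $Q_t$ select the equations and the inequalities with $\bar w_{ti}\ge-\delta$. Then (1.5) asks that the gradients of these constraints with respect to $x_t$ be uniformly linearly independent.

For $\psi_t$ take the indicator of the cone of vectors $d$ that have $d_i=0$ for equations and for inequalities with $\bar\lambda_{ti}>\delta$, and $d_i\le0$ for the other active inequalities. Then (1.6) holds, and (1.7) is the classical second-order sufficient condition with multipliers of size at most $\delta$ treated as zero. Such margins are customary in optimal control [3].

**Example: nonlinear stochastic control.** Let $x_t=(s_t,u_t)$ consist of a state and a control, with smooth random dynamics $s_t=\Phi_t(x_{<t})$. Take $G_t(x)=(s_t-\Phi_t(x_{<t}),u_t)$. Let $h_t$ force the first component to vanish and impose any convex constraints or convex costs on the second. Then $\nabla_{x_t}G_t=I$, so the recourse is automatically nondegenerate.

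**Theorem 1: convergence.** *Suppose that uniform smoothness, nondegenerate recourse and uniform second-order sufficiency hold at the stationary policy $\bar x$. There is a level $\bar e$, depending only on $N,\delta,\kappa,\sigma$, with the following property. For any*
$$r>\bar e,\qquad0<\tau\le2(r-\bar e), \tag{1.8}$$
*there are $\varepsilon_0>0$, $C<\infty$ and $\theta\in(0,1)$, depending only on $N,\delta,\kappa,\sigma,r,\tau$, such that the statements below hold whenever $x^0\in S$ and $y^0\in S^\perp$ satisfy*
$$\varepsilon:=\|x^0-\bar x\|_\infty+\|y^0-\bar y\|_\infty\le\varepsilon_0.$$

(a) *In every iteration, $\varphi^\nu(\omega,\cdot)$ has a unique minimizer $\widehat x^\nu(\omega)$ on the ball $|x-\bar x(\omega)|\le\delta$, and it lies in the interior. If $\varphi(x)\ge\varphi(\bar x)-\kappa(1+|x-\bar x|^2)$ for all $x$, it is also the unique global minimizer.*

(b) *Almost surely,*
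$$\sup_\nu|y^\nu-\bar y|^2+\sum_{\nu=0}^\infty\big(|x^\nu-\bar x|^2+|\widehat x^\nu-\bar x|^2\big)\le C\varepsilon^2. \tag{1.9}$$
*In particular, $x^\nu\to\bar x$ almost surely and in $L^2$. Moreover, $y^\nu$ converges weakly in $L^2$ to some $y^\infty\in S^\perp$ with $y^\infty(\omega)\in\partial\varphi(\omega,\bar x(\omega))$.*

(c) *Suppose also that, for $|w-\bar w_t|\le\delta$ and $|\lambda-\bar\lambda_t|\le\delta$,*
$$\lambda\in\partial h_t(w)\iff Q_t(w-\bar w_t)=0\ \text{ and }\ \lambda-\bar\lambda_t\in\operatorname{rge}Q_t. \tag{1.10}$$
*Then $\|x^\nu-\bar x\|_\infty+\|y^\nu-y^\infty\|_\infty\le C\theta^\nu\varepsilon$.*

The range (1.8) covers the algorithm of [9] at level $\bar e$, and progressive hedging for all large $r$. In nonlinear programming, (1.10) holds when every inequality has either $\bar w_{ti}<-\delta$ or $\bar\lambda_{ti}>\delta$. In particular it holds when there are only equations.

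There is no expectation in (1.9). The bound is the same in every scenario, however unlikely. For instance, the average of the first $k$ policies is within $\varepsilon\sqrt{C/k}$ of $\bar x$ in the supremum norm. The same parameters and radius serve all scenario trees and all continuous models that share $N,\delta,\kappa,\sigma$.

The closest earlier results are the local convergence theorems of Rockafellar [9], Harwood [5], and Evens, Latafat and Patrinos [4]. These are localized in a Euclidean or Hilbert norm. From [4] we take the observations that monotonicity need only be tested against a solution and that the dual step can vary over a range. Global descent arguments such as those of [6] rely on smoothness of the decoupled terms, which constraints in the subproblems destroy. Douglas–Rachford splitting for nonconvex stochastic control has recently been studied in [2].

Measuring neighborhoods in $L^\infty$ and curvature in $L^2$ is a familiar device in optimality conditions [7]. The difficulty here is to prove that an algorithm built on Hilbert-space geometry stays in an $L^\infty$ neighborhood, multipliers included, through infinitely many iterations. Section 3 does this for variational inequalities. Section 4 derives the hypotheses of Section 3 from second-order sufficiency and proves Theorem 1. Section 5 shows that nondegenerate recourse cannot be omitted.

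The result is local, and the constants from our proof grow at least exponentially with $N$. The margin in (1.5) also excludes recourse functions whose kinks come arbitrarily close to the solution.

## 2 What localization in the Hilbert norm entails

Let $T_\omega:\mathbb R^n\rightrightarrows\mathbb R^n$ have a jointly measurable graph. Define $T:H\rightrightarrows H$ scenario by scenario, so that $y\in T(x)$ means $y(\omega)\in T_\omega(x(\omega))$. Local elicitation in [9] requires $T+eP^\perp$ to be monotone in a neighborhood in $H\times H$ of a solution pair.

**Theorem 2: collapse of localization.** *Suppose $\Pr$ is nonatomic, $\bar x\in S$, $\bar y\in T(\bar x)$ and $e\ge0$. If $T+eP^\perp$ is monotone in a neighborhood of $(\bar x,\bar y)$, then for almost every $\omega$*
$$\langle y-y',x-x'\rangle+e|x_{<N}-x'_{<N}|^2\ge0\quad\text{for all }(x,y),(x',y')\in\operatorname{gph}T_\omega. \tag{2.1}$$
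*If $T_\omega=\partial\varphi(\omega,\cdot)$ with $\varphi(\omega,\cdot)$ proper and lower semicontinuous, then $\varphi(\omega,x)+\frac e2|x_{<N}|^2$ is convex in $x$. Thus $\varphi(\omega,\cdot)$ has a convex domain and is convex in the last decision.*

**Proof.** Suppose (2.1) fails with positive probability. The measurable projection and selection theorems give a set $B_0$ of positive probability and bounded measurable pairs $(x,y)$, $(x',y')$ that violate (2.1) on $B_0$. Choose $B\subset B_0$ of positive probability, and redefine both pairs to equal $(\bar x,\bar y)$ off $B$.

By nonatomicity, $\Pr(B)$ can be made so small that $(x,y+eP^\perp x)$ and $(x',y'+eP^\perp x')$ lie in the given neighborhood. The operator $P^\perp$ is an orthogonal projection on each block and vanishes on the last block. Monotonicity therefore yields
$$0\le E\langle y-y',x-x'\rangle+eE|P^\perp(x-x')|^2\le E\big[\langle y-y',x-x'\rangle+e|x_{<N}-x'_{<N}|^2\big]<0,$$
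a contradiction. The last assertions follow because a proper lower semicontinuous function with a monotone subgradient mapping is convex [12, 12.17]. □

Adding a trust region to each scenario does not remove this obstacle, since a curved equality constraint remains nonconvex in every small ball.

Nor can $\|\cdot\|_\infty$ in Theorem 1 be replaced by an $L^p$ norm with $p<\infty$. Take $N=1$, a nonatomic space, $\varphi(x)=(x^2-1)^2$ and $\bar x=1$. Changing the sign of $\bar x$ on a small event gives another fixed point of the algorithm.

## 3 Justification of the pathwise estimate

This section concerns variational inequalities, with the solution translated to the origin. Suppose that
$$T_\omega=A_1(\omega,\cdot)+\cdots+A_N(\omega,\cdot).$$
Here $A_t(\omega,x)\subset\mathbb R^n$ depends only on $x_{\le t}$, its elements have zero blocks after stage $t$, and its graph is measurable with respect to $\mathcal F_t$ and the Borel sets. The $A_t$ may be localizations of larger mappings, and no maximality is assumed. We write $a^t$ for an element of $A_t(x)$ and $a^t_s$ for its block at stage $s$.

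The hypotheses involve constants $\rho,\beta,e\ge0$ and $\sigma_0>0$.

**(H1)** For $t<N$, $a\in A_t(x)$ and $a'\in A_t(x')$,
$$\langle a-a',x-x'\rangle\ge-\rho|x_{\le t}-x'_{\le t}|^2.$$

**(H2)** There are $\mathcal F_t$-measurable matrices $L_t$ with $|L_t|\le\beta$ such that
$$|a_{<t}-L_ta_t|\le\beta|x|\quad\text{for all }a\in A_t(x).$$

**(H3)** For all bounded measurable $x$ and $a^s\in A_s(x)$, $s=1,\dots,N$, and for every $t$,
$$E_t\sum_{s\ge t}\langle a^s,x\rangle+eE_t\Big[|x_{<t}|^2+\sum_{s\ge t}|x_s-E_sx_s|^2\Big]\ge\sigma_0E_t|x|^2.$$

For $t=1$, (H3) is the strong elicitation inequality of [9], conditioned on $\mathcal F_1$ and tested against the solution. For later $t$ it asks the same of the problem that remains from stage $t$ on.

A *run* of length $k$ consists of bounded measurable $x^\nu\in S$ and $y^\nu\in S^\perp$ for $\nu\le k$, and bounded measurable $\widehat x^\nu$ for $\nu<k$. They must satisfy (1.3) and
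$$\sum_ta^t=y^\nu+r(x^\nu-\widehat x^\nu) \tag{3.1}$$
for some bounded measurable $a^t\in A_t(\widehat x^\nu)$, which depend on $\nu$.

Errors will be measured by the random quantity
$$[z]^2=\sum_{t=1}^NE_t|z|^2.$$
It satisfies $|z|\le[z]\le\sqrt N\|z\|_\infty$ and $|Pz|\le[z]$. Since $E_tE_s=E_{\min(s,t)}$, we also have, for constants $C$,
$$|u|^2\le C[z]^2\quad\Longrightarrow\quad[u]^2\le2NC[z]^2. \tag{3.2}$$

**Theorem 3: pathwise stability.** *Assume* (H1)–(H3) *and $0<\tau\le2(r-e-N\rho)$. There is a constant $C$, depending only on $N,\rho,\beta,e,\sigma_0,r,\tau$, such that every run of any length $k$ satisfies*
$$|x^k|^2+|y^k|^2+\sum_{\nu<k}\big([\widehat x^\nu]^2+[x^\nu]^2\big)\le C\big([x^0]^2+[y^0]^2\big)\quad\text{almost surely.} \tag{3.3}$$

Two lemmas are needed. The first controls the stages that are already past, whose mappings are shared by all scenarios with the same history. It is a conditional form of the averaging inequality for monotone mappings known as the transportation formula [1].

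**Lemma 1: comparison across scenarios.** *Let $\mathcal G\subset\mathcal F$ be a $\sigma$-field. Let $\Gamma(\omega)\subset\mathbb R^d\times\mathbb R^d$ be monotone sets whose joint graph is measurable with respect to $\mathcal G$ and the Borel sets. Let $(X,Y)\in\Gamma$ be bounded and $\mathcal F$-measurable, and put*
$$Z=\langle Y-E[Y|\mathcal G],\,X-E[X|\mathcal G]\rangle.$$
*Then $Z+E[Z|\mathcal G]\ge0$.*

**Proof.** Let $\pi_\omega$ be a regular conditional distribution of $(X,Y)$ given $\mathcal G$. The measurability of $\Gamma$ gives $\pi_\omega(\Gamma(\omega))=1$ almost surely. Hence
$$\int\langle Y(\omega)-y',X(\omega)-x'\rangle\,\pi_\omega(dx',dy')\ge0.$$
Expanding around the conditional means shows that this integral equals $Z+E[Z|\mathcal G]$. □

The second lemma controls the stages still to come, through their conditional means. We drop $\nu$, mark the next iterate by $+$, and set
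$$Y_t=\big(E_t|\widehat x|^2+E_t|x_{\ge t}|^2\big)^{1/2}.$$
For the rest of this section, $C$ denotes constants with the dependence allowed in Theorem 3.

**Lemma 2: conditional means.** *In each iteration of a run, $E_t|E_sa^s|\le CY_t$ for all $s\ge t$.*

**Proof.** Put $\alpha^s=E_sa^s$. Because $L_s$ is $\mathcal F_s$-measurable, (H2) gives
$$|\alpha^s|\le(1+\beta)|\alpha^s_s|+\beta E_s|\widehat x|.$$
Apply $E_s$ to block $s$ of (3.1) and use $E_sy_s=0$ to get
$$\alpha^s_s=r(x_s-E_s\widehat x_s)-\sum_{j>s}E_s\alpha^j_s.$$
Thus $E_t|\alpha^s|\le CY_t+(1+\beta)\sum_{j>s}E_t|\alpha^j|$ for $s\ge t$. Backward induction on $s$ completes the proof. □

**Proof of Theorem 3.** Fix $t$. When $t=1$, take $E_0=E_1$ and $Y_0=0$, and omit all terms involving blocks before $t$. Define
$$w=y-E_{t-1}y,\qquad m=E_{t-1}\widehat x_{<t},\qquad v=(\widehat x_{<t}-m,\ \widehat x_{\ge t}-x^+_{\ge t}),$$
and the conditional energy
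$$U_t=E_t\big[r|x_{\ge t}|^2+\tau^{-1}|w|^2\big].$$

*Step 1: an identity.* Write $\widehat y=\sum_sa^s$. The blocks $x_{<t}$ and $x^+_{<t}$ are $\mathcal F_{t-1}$-measurable. Hence (1.3) gives $w^+=w-\tau v$, and (3.1) gives
$$w_{<t}=\widehat y_{<t}-E_{t-1}\widehat y_{<t}+rv_{<t}.$$
For $s\ge t$ we have
$$w_s=\widehat y_s+rv_s+r(x_s^+-x_s),\qquad E_sv_s=0,\qquad E_s\widehat y_s=r(x_s-x_s^+).$$
It follows that
$$E_t\langle w,v\rangle=E_tK+rE_t|v|^2-rE_t\langle x_{\ge t}-x^+_{\ge t},x^+_{\ge t}\rangle,$$
where
$$K=\langle\widehat y_{<t}-E_{t-1}\widehat y_{<t},v_{<t}\rangle+\langle\widehat y_{\ge t},\widehat x_{\ge t}\rangle.$$
Expanding the two squares in $U_t^+$, we obtain
$$U_t^+-U_t=-2E_tK-(2r-\tau)E_t|v|^2-rE_t|x^+_{\ge t}-x_{\ge t}|^2. \tag{3.4}$$

*Step 2: past and future stages.* Split $\widehat y=b+c$, with $b=\sum_{s<t}a^s$ and $c=\sum_{s\ge t}a^s$. Since $b_{\ge t}=0$,
$$K=\langle b-E_{t-1}b,v\rangle+\langle c,\widehat x\rangle-\langle c_{<t},m\rangle-\langle E_{t-1}c_{<t},v_{<t}\rangle. \tag{3.5}$$

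For $s<t$, the mapping $A_s+\rho I$, regarded as acting on the first $s$ blocks, is monotone and $\mathcal F_{t-1}$-measurable. Apply Lemma 1 to each of these mappings, with $X=\widehat x_{\le s}$, and add the results. The variable
$$Z=\langle b-E_{t-1}b,v\rangle+\rho\sum_{s<t}|v_{\le s}|^2$$
then satisfies $Z+E_{t-1}Z\ge0$, and so
$$E_tZ+E_{t-1}Z\ge0. \tag{3.6}$$
The first term in (3.5) is at least $Z-N\rho|v|^2$.

For the second term, use (H3) and $|\widehat x_{<t}|^2\le|v_{<t}|^2+2\langle\widehat x_{<t},m\rangle$ to get
$$E_t\langle c,\widehat x\rangle\ge\sigma_0E_t|\widehat x|^2-eE_t|v|^2-2e|m|Y_t.$$

For $t>1$ we have $|m|\le Y_{t-1}$ and $E_{t-1}Y_t\le Y_{t-1}$ by Jensen's inequality. Together with Lemma 2, this gives
$$|E_tc|\le CY_t,\qquad|E_{t-1}c|\le CY_{t-1},\qquad|E_tv_{<t}|\le Y_t+Y_{t-1}.$$
Insert these bounds into (3.4). The terms in $E_t|v|^2$ can be dropped because $2r-\tau\ge2(e+N\rho)$. What remains is
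$$U_t^+-U_t\le-2E_tZ-2\sigma_0E_t|\widehat x|^2+C(Y_t+Y_{t-1})Y_{t-1}. \tag{3.7}$$

*Step 3: cancellation.* The term $E_tZ$ can have either sign. To remove it, we add to the energy at stage $t$ its average over the histories that agree up to stage $t-1$:
$$W_t=U_t+E_{t-1}U_t.$$
Apply $E_{t-1}$ to (3.7), add the result to (3.7), and use (3.6). This gives
$$W_t^+-W_t\le-2\sigma_0E_t|\widehat x|^2+C(Y_t+Y_{t-1})Y_{t-1}. \tag{3.8}$$

*Step 4: induction over the stages.* Put $\Lambda=[x^0]^2+[y^0]^2$ and $D_t=\sum_{\nu<k}(Y_t^\nu)^2$. Then $W_t^0\le C\Lambda$. Jensen's inequality gives $E_t|x^{\nu+1}_{\ge t}|^2\le E_t|\widehat x^\nu|^2$, so
$$D_t\le\Lambda+2\sum_{\nu<k}E_t|\widehat x^\nu|^2.$$
Summing (3.8) over $\nu<k$ and using the Cauchy–Schwarz inequality, we find
$$U_t^k+\sigma_0D_t\le C\big(\Lambda+\sqrt{D_tD_{t-1}}+D_{t-1}\big).$$
Hence $U_t^k+D_t\le C(\Lambda+D_{t-1})$. Since $D_0=0$, induction yields $U_t^k+D_t\le C\Lambda$ for every $t$.

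This bounds $\sum_{\nu<k}[\widehat x^\nu]^2$, and through (3.2) it bounds $\sum_{\nu<k}[x^\nu]^2$ as well. Next, $r|x_t^k|^2\le U_t^k$. Finally, $E_1y^k=0$, so
$$y^k=\sum_{t=2}^N(E_t-E_{t-1})y^k,\qquad|(E_t-E_{t-1})y^k|^2\le\tau U_t^k.$$
This proves (3.3). □

## 4 Elicitation from second-order sufficiency

We return to problem (1.1) under the assumptions of Theorem 1. Let $0<\delta_1\le\delta/(2\kappa^2)$. For $|\xi_{\le t}|\le\delta_1$, let $A_t(\xi)$ consist of the vectors
$$a=\nabla\ell_t(\bar x+\xi)-\nabla\ell_t(\bar x)+\nabla G_t(\bar x+\xi)^*\mu,\quad\text{where }\bar\lambda_t+\mu\in\partial h_t(G_t(\bar x+\xi)),\ |\mu|\le\delta_1. \tag{4.1}$$
For other $\xi$, let $A_t(\xi)$ be empty. These mappings have the measurability required in Section 3 by the rules in [12, Chapter 14].

In (4.1) we have $|G_t(\bar x+\xi)-\bar w_t|\le\delta/2$, so $\mu\in\operatorname{rge}Q_t$. The second condition in (1.5) remains true at $\bar x+\xi$ with $2\kappa$ in place of $\kappa$. Thus $\mu$ is determined by $\xi$ and $a$. Backward substitution from stage $N$ also gives
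$$\sum_t|\mu_t|\le C\Big|\sum_t\nabla G_t(\bar x+\xi)^*\mu_t\Big|\quad\text{for }\mu_t\in\operatorname{rge}Q_t,\ |\xi|\le\delta_1, \tag{4.2}$$
where $C$ depends only on $N$ and $\kappa$.

**Theorem 4: elicitation in the supremum norm.** *Under the assumptions of Theorem 1, there are $\delta_1,\rho,\beta,e$, depending only on $N,\delta,\kappa,\sigma$, such that the mappings (4.1) satisfy* (H1)–(H3) *with $\sigma_0=\sigma/2$. The inequality in* (H1) *holds for $t=N$ as well.*

**Proof.** In this proof, $C$ and the constants in $O(\cdot)$ depend only on $N,\kappa,\sigma$.

Property (H1) holds for all $t$ with $\rho=\kappa(2+\kappa)$. This follows from the monotonicity of $\partial h_t$, Taylor's formula for $G_t$, and the Lipschitz constant $\kappa(1+\kappa)$ of $\nabla\ell_t$.

For (H2), let $R_t$ be the pseudoinverse of $\nabla_{x_t}G_t(\bar x)^*Q_t$. By (1.5),
$$|R_t|\le\kappa,\qquad R_t\nabla_{x_t}G_t(\bar x)^*Q_t=Q_t. \tag{4.3}$$
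Since $a=J_t^*\mu+O(|\xi|)$ in (4.1), we can take $L_t=\nabla_{x_{<t}}G_t(\bar x)^*R_t$.

For (H3), take measurable $\xi$ and $a^s\in A_s(\xi)$, with multipliers $\mu_s$, and put
$$d_s=Q_s\big(G_s(\bar x+\xi)-\bar w_s\big)=Q_sJ_s\xi+O(\delta_1|\xi|).$$
Taylor's formula gives
$$\langle a^s,\xi\rangle=\langle\xi,M_s\xi\rangle+\langle\mu_s,G_s(\bar x+\xi)-\bar w_s\rangle+O(\delta_1|\xi|^2). \tag{4.4}$$
By (1.6), the middle term is at least $\psi_s(d_s)$. In particular, $\psi_s(d_s)$ is bounded.

Fix $t$. We approximate $\xi$ by a nonanticipative direction $\zeta$. Set $\zeta_s=0$ for $s<t$, and define recursively
$$\zeta_s=E_s\xi_s+R_s^*\big[E_sd_s-Q_sJ_s(\zeta_{<s},E_s\xi_s,0)\big]\quad\text{for }s\ge t.$$
Then $\zeta\in S$, and the transpose of (4.3) shows that $Q_sJ_s\zeta=E_sd_s$ for $s\ge t$. Furthermore,
$$|\zeta_s-E_s\xi_s|\le C\big(\delta_1E_s|\xi|+E_s|\xi_{<s}-\zeta_{<s}|\big).$$
Forward induction and Jensen's inequality now give
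$$E_t|\xi-\zeta|^2\le C\big(\Delta+\delta_1^2E_t|\xi|^2\big),\quad\text{where }\Delta=E_t\Big[|\xi_{<t}|^2+\sum_{s\ge t}|\xi_s-E_s\xi_s|^2\Big]. \tag{4.5}$$

For every $B\in\mathcal F_t$, the direction $1_B\zeta$ belongs to $S$. Apply (1.7) to it. The terms with $s<t$ vanish, and $\psi_s(E_sd_s)\le E_s\psi_s(d_s)$ by conditional Jensen. Because $B$ is arbitrary,
$$E_t\sum_{s\ge t}\big[\langle\zeta,M_s\zeta\rangle+\psi_s(d_s)\big]-\sigma E_t|\zeta|^2\ge0.$$
Replacing $\zeta$ by $\xi$ changes the left side by at most $\frac\sigma4E_t|\xi|^2+CE_t|\xi-\zeta|^2$. Combining this with (4.4) and (4.5), we obtain
$$E_t\sum_{s\ge t}\langle a^s,\xi\rangle\ge\Big(\frac{3\sigma}4-C\delta_1\Big)E_t|\xi|^2-C\Delta.$$
For $\delta_1$ small enough, this is (H3). □

**Proof of Theorem 1 on convergence.** Take $\bar e\ge e+N\rho$, with the constants of Theorem 4. From now on $x^\nu$, $\widehat x^\nu$ and $y^\nu$ denote deviations from $\bar x$, $\bar x$ and $\bar y$. They still obey (1.3). Constants may now depend also on $r$ and $\tau$.

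*Part* (a) *and the estimate* (1.9). Suppose the first $k$ iterations form a run for the mappings (4.1), as is trivially so for $k=0$. By Theorem 3, the vector $z=y^k+rx^k$ satisfies $|z|\le C\varepsilon$, with $C$ independent of $k$. The next subproblem minimizes, up to a constant,
$$\chi(\xi)=\varphi(\bar x+\xi)-\varphi(\bar x)-\langle\bar y+z,\xi\rangle+\frac r2|\xi|^2.$$
Convexity of the $h_t$ and Taylor's formula for the $\ell_t$ give
$$\chi(\xi)\ge\frac{r-N\rho}2|\xi|^2-\langle z,\xi\rangle\quad\text{for }|\xi|\le\delta.$$
A minimizer on this ball exists by lower semicontinuity. Since $\chi(0)=0$, every such minimizer has $|\xi|\le C\varepsilon$. For small $\varepsilon_0$ it therefore has $|\xi|\le\delta_1$ and is interior.

At this point the horizon subgradients of $h_t$ lie in $\operatorname{rge}Q_t$, because they are limits of vanishing multiples of nearby subgradients. Thus (4.2) verifies the qualification in the chain rule [12, 10.6]. We get multipliers $\bar\lambda_t+\mu_t\in\partial h_t(G_t(\bar x+\xi))$ with
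$$\sum_t\big[\nabla\ell_t(\bar x+\xi)-\nabla\ell_t(\bar x)+\nabla G_t(\bar x+\xi)^*\mu_t\big]=z-r\xi.$$
By (4.2) again, $|\mu_t|\le C\varepsilon$, which is at most $\delta_1$ for small $\varepsilon_0$. So (3.1) holds with $\widehat x^k=\xi$.

Since $r>N\rho$, the inequality in (H1) shows that the minimizer is unique. Its multipliers are unique by (4.2). Both are therefore measurable [12, Chapter 14]. The run extends to length $k+1$, and the restrictions on $\varepsilon_0$ did not depend on $k$. Induction and (3.3) prove (1.9).

Under the additional lower bound in (a), and with $|z|\le1$, we have for $|\xi|\ge\delta$
$$\chi(\xi)\ge\Big(\frac r2-\frac{2\kappa}{\delta^2}-\frac{N\kappa(1+\kappa)+1}{\delta}\Big)|\xi|^2.$$
This is positive if $\bar e$ was chosen large enough in terms of $N,\delta,\kappa$. The minimizer is then global.

*Convergence of the multipliers in* (b). Let $\mu_t^\nu$ be the multipliers in iteration $\nu$, and put
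$$p_t^\nu=G_t(\bar x+\widehat x^\nu)-\bar w_t,\qquad\gamma_\nu=E\sum_t\langle\mu_t^\nu,p_t^\nu\rangle\ge0.$$
Identity (3.4) with $t=1$ bounds the partial sums of $E\langle\widehat y^\nu,\widehat x^\nu\rangle$ from above. By (4.4) and (1.9), it follows that $\sum_\nu\gamma_\nu<\infty$.

The sequences $y^\nu$ and $\mu^\nu_t$ are bounded, and $y^\nu-\sum_tJ_t^*\mu_t^\nu\to0$ in $L^2$. Every weak cluster point of $y^\nu$ thus has the form $y'=\sum_tJ_t^*\mu_t'\in S^\perp$, where $\mu_t'$ is a bounded weak cluster point of $\mu_t^\nu$. The pointwise extension of $\partial h_t(\bar w_t+\cdot)$ to $L^2$ is maximal monotone, and $p_t^\nu\to0$ strongly. Hence $\bar\lambda_t+\mu_t'\in\partial h_t(\bar w_t)$, which implies $\bar y+y'\in\partial\varphi(\bar x)$.

Monotonicity also gives $\langle\mu_t',p_t^\nu\rangle\le\langle\mu_t^\nu,p_t^\nu\rangle$. Therefore
$$E\langle y',y^{\nu+1}-y^\nu\rangle=-\tau E\langle y',\widehat x^\nu\rangle\ge-\tau\gamma_\nu-CE|\widehat x^\nu|^2.$$
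The bounded sequence $E\langle y',y^\nu\rangle$ thus has summable decreases, and so it converges. For two cluster points $y'$ and $y''$, we conclude that $E\langle y',y'-y''\rangle=0=E\langle y'',y'-y''\rangle$. Hence $y'=y''$.

*Part* (c). Fix an iteration $j$, and now put
$$\mu_t'=\mu_t^j-E_t\mu_t^j\in\operatorname{rge}Q_t,\qquad y'=\sum_tJ_t^*\mu_t'\in S^\perp,$$
$$\Theta(\xi)=\sum_t\big(\nabla G_t(\bar x+\xi)-J_t\big)^*\mu_t'.$$
By (1.10), $\mu_t^\nu-\mu_t'$ is an admissible multiplier in (4.1) at $\widehat x^\nu$ when $\varepsilon_0$ is small. Consequently the iterates $(x^\nu,\ y^\nu-y',\ \widehat x^\nu)$ for $\nu\ge j$ form a run for the mappings
$$A_1,\ \dots,\ A_{N-1},\ A_N+\Theta.$$
We have $|\Theta(\xi)|\le C\varepsilon|\xi|$. For small $\varepsilon_0$, these mappings therefore satisfy (H1)–(H3) with the same $\rho$ and $e$, and with $2\beta+1$ and $\sigma_0/2$ in place of $\beta$ and $\sigma_0$.

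Set $q_\nu=[\widehat x^\nu]^2+[x^\nu]^2$. By (3.1) and (4.1),
$$y^j-y'=\sum_tJ_t^*E_t\mu_t^j+O(|\widehat x^j|+|x^j|).$$
Since $J_t^*\mu_t^j=a^t+O(|\widehat x^j|)$, Lemma 2 with $s=t$ gives $|J_t^*E_t\mu_t^j|^2\le Cq_j$. Hence $[y^j-y']^2\le Cq_j$ by (3.2). Theorem 3, applied to the new run, yields
$$\sum_{\nu\ge j}q_\nu\le C_1q_j\quad\text{almost surely,}$$
with a constant $C_1>1$ that does not depend on $j$.

The tails of $\sum_\nu q_\nu$ therefore shrink by the factor $1-1/C_1$ at each step, starting from a value at most $C\varepsilon^2$. This gives the asserted rate for $x^\nu$ and $\widehat x^\nu$, with $\theta^2=1-1/C_1$. Summing the increments in (1.3) gives it for $y^\nu$. □

## 5 The role of nondegenerate recourse

In (1.5), independence is required of the gradients with respect to the current decision $x_t$. It might seem enough to require it of the full gradients, since that already makes each scenario subproblem regular. But a later constraint can then restrict earlier decisions. Such induced constraints are a known source of trouble for nonanticipativity multipliers [10], and they can destroy the uniform basin.

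Take $N=2$, a first decision $u\in\mathbb R^2$ made without information, and a second decision $s\in\mathbb R$. For $0<p\le\frac12$, consider three scenarios with probabilities $\frac{1-p}2,\frac{1-p}2,p$ and vectors
$$n_1=(1,\sqrt p),\qquad n_2=(-1,\sqrt p),\qquad n_3=(0,1).$$
The problem is to
$$\text{minimize }\tfrac12E\big(|u|^2+s^2\big)\quad\text{subject to }(1-s)\langle n_\omega,u\rangle=0,\quad s(1-s)=0. \tag{5.1}$$
Its unique optimal policy is $\bar x=0$, with zero multipliers.

Uniform smoothness and second-order sufficiency hold with constants independent of $p$, using $Q_2=I$ and $\psi_2=0$. So does the lower bound in Theorem 1(a). In each scenario, the full constraint Jacobian at $\bar x$ has singular values at least $1$. Only the second condition in (1.5) fails.

**Theorem 5: loss of the basin.** *Let $r>1$ and $0<\tau\le2r$. For problem (5.1), there is a start with*
$$x^0=\bar x,\qquad\|y^0-\bar y\|_\infty=5(1+r)\sqrt p$$
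*from which the algorithm, with its subproblems solved globally, does not converge to $\bar x$.*

**Proof.** The $s$-component of $y^\nu$ is always zero, so regard $y^\nu(\omega)$ as a vector in $\mathbb R^2$. Put $z^\nu=y^\nu+ru^\nu$.

In a subproblem, choosing $s=1$ removes the constraint on $u$. That lowers the minimum over $u$ by
$$\frac{\langle n_\omega,z^\nu\rangle^2}{2(1+r)|n_\omega|^2}.$$
If $s^\nu(\omega)=0$, this choice raises the terms in $s$ by $(1+r)/2$. It is therefore made whenever
$$|\langle n_\omega,z^\nu(\omega)\rangle|>(1+r)|n_\omega|. \tag{5.2}$$
If $s^\nu(\omega)=1$, the terms in $s$ equal $\frac12$ for staying and $\frac r2$ for returning to zero. So a scenario that reaches $s=1$ remains there, and it suffices to show that some scenario reaches it.

Suppose none does. Then in every iteration
$$\langle n_\omega,\widehat u^\nu\rangle=0,\qquad y^\nu+r(u^\nu-\widehat u^\nu)\in\widehat u^\nu+\mathbb Rn_\omega.$$
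The identity (3.4) with $t=1$ shows that $y^\nu$ is bounded and $\sum_\nu E|\widehat u^\nu|^2<\infty$. Thus $u^\nu\to0$, and every cluster point of $y^\nu$ lies in
$$\mathcal Y=\{y\mid Ey=0,\ y(\omega)\in\mathbb Rn_\omega\}.$$
This space is spanned by
$$\mu=\Big(n_1,\ n_2,\ -\frac{1-p}{\sqrt p}\,n_3\Big),\qquad E|\mu|^2=2(1-p).$$
By (1.3), $E\langle\mu,y^\nu\rangle$ does not depend on $\nu$.

Start from $y^0=\varepsilon\big((1,0),(-1,0),(0,0)\big)$, for which $E\langle\mu,y^0\rangle=\varepsilon(1-p)$. Then $y^\nu\to\frac\varepsilon2\mu$, so
$$|\langle n_3,z^\nu(3)\rangle|\to\frac{\varepsilon(1-p)}{2\sqrt p}\ge\frac{\varepsilon}{4\sqrt p}.$$
For $\varepsilon=5(1+r)\sqrt p$, condition (5.2) eventually holds in the third scenario, a contradiction. □

The factor $\sqrt p$ suggested by the Hilbert-space theory is thus attained. These examples can also be combined into a single problem by letting $\mathcal F_1$ reveal which of the values $p=\frac12,\frac13,\dots$ applies. With global minimization in the subproblems, the optimal policy of that problem has no basin of convergence around $(\bar x,\bar y)$ in the supremum norm.
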